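# A SHORT PROOF OF THE EKELAND–LEBOURG THEOREM ON LOCAL ε-SUPPORTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $V$ be a Banach space carrying a nonzero continuous function $\Psi\ge 0$ which has bounded support and is Fréchet-differentiable wherever it is positive. Ekeland and Lebourg showed that every lower semicontinuous function on $V$ is then locally $\epsilon$-supported on a dense subset of its effective domain. We give a short proof which quotes no variational principle and uses neither an ordering nor nested sets: one inequality defines a sequence, makes it converge, and passes to the limit. We also shorten the proof of their second main theorem. It asserts that, on such a space, a finite infimum of continuous functions is generically Fréchet-differentiable, provided the derivatives of the nearly minimizing functions are locally bounded and equicontinuous.

**1. Density of local ε-supports.** Throughout, $V$ is a real Banach space, $V^*$ is its dual, and $B(u,r)$ is the open ball with center $u$ and radius $r$. For $F:V\to\mathbb R\cup\{+\infty\}$ we put $\operatorname{dom}F=\{F<+\infty\}$. The following definition and hypothesis come from [7].

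**DEFINITION 1.1.** The function $F$ is *locally $\epsilon$-supported* at $u\in\operatorname{dom}F$, by $u^*\in V^*$, if all $v$ in some neighbourhood of $u$ satisfy

$$F(v)\ge F(u)+\langle u^*,v-u\rangle-\epsilon\|v-u\|. \tag{1.1}$$

(H) *Some continuous function $\Psi:V\to[0,+\infty)$, not identically zero, has bounded support and is Fréchet-differentiable on $\{\Psi>0\}$.*

Here is the main theorem [7, Theorem 1.2].

**THEOREM 1.2.** *Let $V$ satisfy (H), let $F:V\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $\epsilon>0$. The points at which $F$ is locally $\epsilon$-supported are dense in $\operatorname{dom}F$.*

**PROOF.** Let $u_0\in\operatorname{dom}F$, and let $U$ be any ball about $u_0$ small enough for $F$ to be bounded below on it. After a translation and a dilation, $\Psi(u_0)>0$ and $\Psi=0$ outside $U$. Put $\Phi=1/\Psi$, with $1/0=+\infty$. Then $G=F+\Phi$ is lower semicontinuous, bounded below, and finite at $u_0$.

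Put $\delta=\epsilon/2$. Given $u_n$, let $u_{n+1}$ minimize $G+\delta\|\cdot-u_n\|$ to within $2^{-n}$:

$$G(u_{n+1})+\delta\|u_{n+1}-u_n\|\le G(v)+\delta\|v-u_n\|+2^{-n}\qquad\forall v\in V. \tag{1.2}$$

Taking $v=u_n$ and summing gives $\delta\sum_n\|u_{n+1}-u_n\|\le G(u_0)-\inf G+2$, so $u_n$ converges to a point $u$. Fixing $v$ instead and letting $n\to\infty$ gives, by lower semicontinuity,

$$G(u)\le G(v)+\delta\|v-u\|\qquad\forall v\in V. \tag{1.3}$$

In particular $G(u)$ is finite. Thus $u\in U\cap\operatorname{dom}F$, and $\Phi$ is Fréchet-differentiable at $u$. For $v$ near $u$, (1.3) now yields

$$F(v)-F(u)\ge\Phi(u)-\Phi(v)-\delta\|v-u\|\ge\langle-\Phi'(u),v-u\rangle-2\delta\|v-u\|.\qquad\square$$

**REMARK 1.3.** The barrier $1/\Psi$ is the one used in [7]. Inequality (1.3) is a weak form of Ekeland's variational principle [5], which is quoted there. The usual proof of that principle (see [6], or [12, §3.2] for a recent account) orders the space and checks that the sets of predecessors are closed and nested. It then minimizes approximately inside these sets, estimates their diameters, and identifies their common point.

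In (1.2) the minimization runs over the whole space, so there are no sets to keep track of, and a single inequality serves for every $v$. We do not obtain the strict inequality or the estimate of $\|u-u_0\|$ that the full principle provides. Neither is needed, since the barrier already confines $u$ to $U$.

**2. Application to infima of differentiable functions.** Let $\Omega\subset V$ be open, let $X$ be a nonempty set, and let $f_x:\Omega\to\mathbb R$, $x\in X$, be continuous functions whose infimum is finite on $\Omega$. Write

$$F(u)=\inf_{x\in X}f_x(u),\qquad A_\theta(u)=\{x\in X\mid f_x(u)\le F(u)+\theta\}\quad(\theta>0).$$

We assume that every $u\in\Omega$ has the following two properties, which are (2.49) and (2.50) of [7]. All derivatives are Fréchet derivatives.

(2.1) *There are a ball $U\subset\Omega$ about $u$ and numbers $m>F(u)$ and $c$ such that $f_x'(v)$ exists and has norm at most $c$ whenever $v\in U$ and $f_x(v)\le m$.*

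(2.2) *For some $\theta>0$, the maps $f_x'$, $x\in A_\theta(u)$, are defined on a common neighbourhood of $u$ and are equicontinuous at $u$.*

**PROPOSITION 2.1.** *Let $u\in\Omega$ and $\theta>0$. Then $F$ is Lipschitz near $u$, and for all small $r>0$,*

$$A_r(w)\subset A_\theta(u)\qquad\forall w\in B(u,r). \tag{2.3}$$

**PROOF.** Take $U,m,c$ from (2.1). Each $g_x=\min(f_x,m)$ is $c$-Lipschitz on $U$. Indeed, suppose $g_x(v)<g_x(w)$, so that $g_x(v)=f_x(v)$. Let $z$ be the first point of the segment from $v$ to $w$ at which $f_x$ reaches the value $g_x(w)$. On $[v,z]$ we have $f_x\le m$, so the mean value theorem gives

$$g_x(w)-g_x(v)=f_x(z)-f_x(v)\le c\|w-v\|.$$

Hence $\min(F,m)=\inf_x g_x$ is $c$-Lipschitz on $U$. Since $F(u)<m$, it coincides with $F$ near $u$. For small $r$, $w\in B(u,r)$ and $x\in A_r(w)$, it follows that

$$g_x(u)\le f_x(w)+cr\le F(u)+(2c+1)r<\min(m,F(u)+\theta).$$

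Thus $f_x(u)=g_x(u)$ and $x\in A_\theta(u)$. $\square$

The next definition concerns balls rather than points, so the sets built from it will be open automatically.

**DEFINITION 2.2.** An open ball $U\subset\Omega$ is *$\epsilon$-flat with slope $p\in V^*$* if, for some $r>0$, the following derivatives exist and satisfy

$$\|f_x'(v)-p\|\le\epsilon\qquad\forall v,w\in U,\quad\forall x\in A_r(w). \tag{2.4}$$

On such a ball, $F$ is the infimum of the $f_x$ occurring in (2.4). For each of them $f_x-p$ is $\epsilon$-Lipschitz on $U$, by the mean value theorem. Therefore

$$F-p\ \text{ is $\epsilon$-Lipschitz on } U. \tag{2.5}$$

**PROPOSITION 2.3.** *If $F$ is locally $\epsilon$-supported at $u\in\Omega$ by $u^*$, then some ball about $u$ is $4\epsilon$-flat with slope $u^*$.*

**PROOF.** By (2.2), there are $t,\theta>0$ such that (1.1) and $\|f_x'(v)-f_x'(u)\|\le\epsilon$ hold whenever $\|v-u\|\le t$ and $x\in A_\theta(u)$. Decreasing $\theta$, we may suppose $\theta\le\epsilon t$. For $x\in A_\theta(u)$ and $\|h\|=t$,

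$$\langle u^*,h\rangle-\epsilon t\le F(u+h)-F(u)\le f_x(u+h)-f_x(u)+\epsilon t\le\langle f_x'(u),h\rangle+2\epsilon t.$$

So $\|f_x'(u)-u^*\|\le3\epsilon$, and $\|f_x'(v)-u^*\|\le4\epsilon$ for $v\in B(u,t)$. Any $r\le t$ satisfying (2.3) makes $B(u,r)$ the required ball. $\square$

We can now prove the second main theorem [7, Theorem 2.5].

**THEOREM 2.4.** *Let $V$ satisfy (H). Let the $f_x$ be continuous on $\Omega$, with finite infimum $F$, and assume (2.1) and (2.2) at every point of $\Omega$. Then $F$ is locally Lipschitz on $\Omega$, and there is a dense $G_\delta$ subset $T$ of $\Omega$ on which $F'$ exists and is continuous. Moreover, for $u\in T$,*

$$\sup\{\|f_x'(v)-F'(u)\|\ :\ \|v-u\|\le\eta,\ x\in A_\theta(u)\}\to0\qquad\text{as }\eta,\theta\to0. \tag{2.6}$$

**PROOF.** The Lipschitz property is part of Proposition 2.1. Let $O_n$ be the union of all $1/n$-flat balls, an open set. Given a closed ball in $\Omega$, apply Theorem 1.2 to the function equal to $F$ on that ball and to $+\infty$ elsewhere. We obtain an interior point of the ball at which $F$ is locally $1/(4n)$-supported. By Proposition 2.3, this point lies in $O_n$. Thus $O_n$ is dense in $\Omega$, and by Baire's theorem so is $T=\bigcap_nO_n$.

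Let $u\in T$, and choose $1/n$-flat balls $U_n\ni u$ with slopes $p_n$. Taking $v=w=u$ in (2.4), with $x\in A_r(u)$ and $r$ small, gives $\|p_n-p_k\|\le1/n+1/k$. So $p_n$ converges to some $p$, and each $U_n$ is $2/n$-flat with slope $p$.

By (2.5), $F-p$ is $2/n$-Lipschitz on the neighbourhood $U_n$ of $u$, for every $n$. Hence $F'(u)=p$, and $\|F'(v)-p\|\le2/n$ for $v\in T\cap U_n$, which is the asserted continuity. Finally, (2.4) with $w=u$ gives (2.6). $\square$

In the language of [7], (2.6) says that the filter $G_u$ converges in norm to $F'(u)$.

**REMARK 2.5.** Continuity of the $f_x$ is not listed in [7, Theorem 2.5], but it is used in the proof of Proposition 2.3 there, and the Lipschitz assertion fails without it. On $\mathbb R$, take $f_0=0$, and let $f_1$ equal $1$ on $(-\infty,0]$ and $-1$ on $(0,+\infty)$. Then (2.1) and (2.2) hold everywhere, while $F$ jumps at the origin.

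The assertions about $T$ remain true without continuity. Let $E_n$ be the set of $u$ such that $B(u,1/n)\subset\Omega$ and all $f_x$, $x\in A_{1/n}(u)$, are $n$-Lipschitz on that ball. By (2.1) and (2.2), the $E_n$ cover $\Omega$. By Baire's theorem, every nonempty open subset of $\Omega$ contains, for some $n$, a ball $U$ of diameter less than $1/n$ in which $E_n$ is dense. Put

$$C=\bigcup_{u\in E_n\cap U}A_{1/n}(u),\qquad F_C=\inf_{x\in C}f_x .$$

Then $F_C\ge F$, the function $F_C$ is Lipschitz on $U$, and $F_C=F$ on $E_n\cap U$. Let $w\in U$ and $x\in A_\theta(w)$, with $\theta$ small depending on $w$. By (2.1), $f_x$ is continuous at $w$. The inequality $f_x(w)<F_C(w)+1/n$ therefore persists at some point of $E_n\cap U$, and so $x\in C$.

Thus replacing $X$ by $C$ on $U$ changes neither $F$ nor the sets $A_\theta(w)$ for small $\theta$, and Theorem 2.4 applies on $U$. It remains to take the union of the resulting $G_\delta$ sets over a maximal disjoint family of such balls.

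We deduce that spaces satisfying (H) are Asplund spaces [7, Theorem 2.6].

**THEOREM 2.6.** *Let $V$ satisfy (H), and let $G:V\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Then $G'$ exists and is continuous on a dense $G_\delta$ subset of the interior $\Omega$ of $\operatorname{dom}G$.*

**PROOF.** We use two standard facts [8, Chapter I]: $G$ is continuous on $\Omega$, and it is the supremum of its continuous affine minorants $\ell$. Apply Theorem 2.4 to the functions $-\ell$, whose infimum is $-G$. Their derivatives are constant, so (2.2) holds.

For (2.1), choose $\eta$ and $M$ with $G\le M$ on $B(u,2\eta)$. If $v\in B(u,\eta)$ and $\ell(v)\ge G(u)-1$, then

$$\langle\ell',h\rangle=\ell(v+h)-\ell(v)\le M-G(u)+1\qquad\text{for }\|h\|\le\eta.$$

Hence $\|\ell'\|\le(M-G(u)+1)/\eta$. $\square$

**3. Application to minimization problems with a parameter.** Suppose now that $X$ is a topological space. As in [7], call a continuous map on $X$ *proper* if every filter whose image converges has a cluster point. We recover [7, Theorem 3.4].

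**THEOREM 3.1.** *Under the hypotheses of Theorem 2.4, suppose that for each $u\in\Omega$ the function $x\mapsto f_x(u)$ is lower semicontinuous, and the map $x\mapsto f_x'(u)$ is defined on $X$, continuous and proper. Then, for $u\in T$, the function $x\mapsto f_x(u)$ attains its minimum. Its minimizers are exactly the cluster points of the filter generated by the sets $A_\theta(u)$, and they all satisfy $f_x'(u)=F'(u)$.*

**PROOF.** The sets $A_\theta(u)$ are closed, so the cluster points form the set $\bigcap_\theta A_\theta(u)$ of minimizers. By (2.6), the image of the filter under $x\mapsto f_x'(u)$ converges to $F'(u)$, so a cluster point exists. A minimizer lies in every $A_\theta(u)$, so (2.6) also gives $f_x'(u)=F'(u)$. $\square$

We end with the sources of these arguments. The theorems are due to Ekeland and Lebourg [7]. So are the barrier, the computation in Proposition 2.3, and the use of Baire's theorem in Theorem 2.4. Proposition 2.1 streamlines an estimate from the proof of their Proposition 2.3. Flat balls, a variant of the small-oscillation arguments familiar in the theory of Asplund spaces [13], replace their separate proofs of openness, of the two halves of differentiability, and of continuity of the derivative.

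Recursion (1.2) is an inexact proximal step in the sense of Rockafellar [14], with the distance in place of its square. Proximal dynamics with such costs, and their connection with Ekeland's principle, have been studied by Attouch and Soubeyran [1], and we claim no priority for the recursion itself. For geodesically convex functions, Domínguez Corella and Villegas-Acuña [4] obtain an inequality like (1.3) from one exact proximal step, when that step exists.

Other approaches give more, at a higher price. The smooth variational principles of Borwein and Preiss [2] and of Deville, Godefroy and Zizler [3] yield exact subderivatives, but they assume a smooth norm or a Lipschitz smooth bump function; see [10, Proposition 2.1] for a recent presentation of the first route. Fabian and Zhivkov [11] extended Theorem 1.2 to all Asplund spaces, and Fabian [9] obtained exact subderivatives there. Zajíček [15] generalized the theorem on infima. These extensions are neither used nor reproved here.
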